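\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\fakeparagraph}[1]{\vspace{1mm}\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Key Combinations for Data Valuation in Federated Learning: Nearly Tight Exponents for Monotone Submodular Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shapley value based data valuation in federated learning (FL) involves one model training for every combination of clients. Wei et al.\ observed that FL utilities tend to be monotone with diminishing returns, and conjectured that a few \emph{key combinations} govern the data values. We ask how many combinations are needed to determine these values. Consider $n$ clients and a monotone submodular utility, normalized to $[0,1]$, that equals $1$ on all combinations of at least $K$ clients. Taking $K=n$ gives all monotone submodular utilities. For large $n$, $K\ge16$ and small $\varepsilon\ge n^{-1/5}$, the best deterministic algorithm with $\ell_1$ error $\varepsilon$ uses $n^{\kappa}$ trainings, where $\kappa=\min\{K,\varepsilon^{-2}\ln n\}$ up to factors polylogarithmic in $K$. Thus enumerating small combinations has an essentially optimal exponent until $K$ reaches about $\varepsilon^{-2}\ln n$. Beyond that point, so does a fixed list of client orderings that does not depend on the data. The list comes from a recoloring method that reduces the sampling error for all submodular functions at nearly linear cost in seed length. The lower bound modifies a symmetric game away from an arbitrary family of evaluated combinations. For $K=n$, the two bounds on $\kappa$ differ by one factor of $\ln n$ and a power of $\ln(\varepsilon^{-1}\ln n)$.
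\end{abstract}

\section{Introduction}

Federated learning (FL) lets several data providers train one model without pooling their records. Paying these providers requires a measure of what each dataset contributed, and the usual choice is the \emph{Shapley value} (SV) \cite{shapley,ghorbani,jia}. Its definition refers to the utility of all $2^n$ combinations of $n$ clients, and each utility costs a training run.

Wei et al.\ \cite{wei} proposed to exploit the shape of the utility. They observed that accuracy typically grows when a client joins, and grows less when many clients are already present. This led them to the \emph{key combinations} phenomenon: a limited family of combinations should account for the data values. Their algorithms $K$-Greedy and IPSS spend the budget on the smallest combinations.

A family that determines the data values offers more than Monte Carlo sampling does. A sampled estimate is probably accurate, provided that the sample was drawn honestly and independently of the data. A determining family certifies the payments, whoever chose it. Current results do not say how large such a family must be, because of two limitations.

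\emph{Limitation 1: small combinations need not be the key ones.} The analysis in \cite{wei} concerns expected values for identically distributed clients in linear regression. With heterogeneous clients, two monotone submodular utilities can agree on all small combinations and have almost disjoint Shapley values (Example~\ref{ex:small}).

\emph{Limitation 2: known lower bounds concern high accuracy.} They rule out a deterministic fully polynomial scheme \cite{liben}, or count the evaluations needed for exact values \cite{uribarri}. They do not give the cost of a prescribed total payment error.

We address both limitations for monotone submodular utilities, which formalize the two observations of \cite{wei}. Our contributions are as follows.
\begin{itemize}
\item We develop a recoloring framework that imitates a uniformly random subset of $B$ elements for all nonnegative submodular functions at once. It perturbs the sampling rate by a variance of $1/M$ and uses $M\ln B$ seed bits, up to factors polylogarithmic in $M$ and $\ln B$ (Theorem~\ref{thm:recolor}).
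\item We construct one list of orderings that gives $\ell_1$ error $\varepsilon$ for every normalized monotone submodular utility. For $\varepsilon\ge1/n$, the logarithm of its length is at most $\varepsilon^{-2}\ln^3n$ times a power of $\ln(\varepsilon^{-1}\ln n)$. If the learning curve flattens after $K$ clients, one factor $\ln n$ becomes $\ln K$ (Theorem~\ref{thm:upper}).
\item We prove a lower bound for adaptive deterministic algorithms (Theorem~\ref{thm:lower}). It excludes polynomially many key combinations even at a small constant error, and shows that the power $\varepsilon^{-2}$ is optimal. Together the bounds locate the point at which enumerating small combinations stops being the best strategy (Theorem~\ref{thm:main}).
\end{itemize}

Sec.~\ref{sec:problem} states the problem and the main theorem. Sec.~\ref{sec:framework} presents the framework, and Sec.~\ref{sec:design} derives the valuation algorithm. Sec.~\ref{sec:lower} proves the lower bound. Sec.~\ref{sec:related} discusses related work, and Sec.~\ref{sec:conclusion} concludes.

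\section{Problem Statement}\label{sec:problem}

\subsection{Preliminaries and Problem Definition}

Let $N=[n]$ be the set of clients. For a set function $g$, write $\Delta_i g(S)=g(S+i)-g(S)$ and $\Delta_{ij}g=\Delta_i\Delta_jg$, where $i\ne j$ lie outside $S$. We call $g$ \emph{monotone} if all $\Delta_ig\ge0$, and \emph{submodular} if all $\Delta_{ij}g\le0$. For an ordering $\pi$, the \emph{marginal vector} $b^\pi$ has entries $b_i^\pi=\Delta_ig(\{j:j\text{ precedes }i\})$. For a vector $b$, put $b(S)=\sum_{i\in S}b_i$.

\begin{definition}[\textbf{Data valuation with diminishing returns}]
Let $\mathcal U(n)$ be the set of monotone submodular $U:2^N\to[0,1]$ with $U(\emptyset)=0$ and $U(N)=1$. The Shapley value $\phi(U)$ is the average marginal vector over all orderings. The \emph{learning curve} is $\ell_U(j)=\E U(S_j)$, where $S_j$ is a uniform $j$-subset of $N$. The class $\mathcal U(n,K)$ consists of the $U\in\mathcal U(n)$ with $\ell_U(K)=1$.
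\end{definition}

\begin{definition}[\textbf{Number of key combinations}]
Let $Q(n,K,\varepsilon)$ be the least worst-case number of evaluations of $U$ with which a deterministic, possibly adaptive algorithm returns $\hat\phi$ satisfying $\|\hat\phi-\phi(U)\|_1\le\varepsilon$ for every $U\in\mathcal U(n,K)$.
\end{definition}

\fakeparagraph{Remarks} The values sum to $1$, so $\varepsilon$ is the total payment error as a fraction of the budget. The condition $\ell_U(K)=1$ says that $U(S)=1$ whenever $|S|\ge K$. In particular, $\mathcal U(n,n)=\mathcal U(n)$. Our upper bound also covers the case in which $\ell_U(K)$ is only close to $1$.

\begin{example}\label{ex:small}
Let $|A|=n/2\ge k$ and $U_A(S)=(\min\{|S\cap A|,k\}+|S\setminus A|)/(k+n/2)$. The utilities $U_A$ and $U_{N\setminus A}$ agree on all combinations of at most $k$ clients. The total value of $A$ is $k/(k+n/2)$ in the first game, and one minus this number in the second.
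\end{example}

\subsection{The Number of Key Combinations}

Throughout, $\lambda=\ln(\varepsilon^{-1}\ln n)$, and all implicit constants are absolute.

\begin{theorem}\label{thm:main}
There are constants $c,C,\varepsilon_0,n_0>0$ such that, for $n\ge n_0$, $16\le K\le n$ and $n^{-1/5}\le\varepsilon\le\varepsilon_0$,
\[
c\min\Big\{K,\ \frac{\ln n}{\varepsilon^2\lambda}\Big\}
\ \le\ \log_n Q(n,K,\varepsilon)\ \le\
\min\Big\{K,\ C\,\frac{\ln n}{\varepsilon^2}\,\lambda^8\ln K\Big\}.
\]
\end{theorem}

The proof is completed in Sec.~\ref{sec:finish}. In the stated range, it has three consequences.
\begin{itemize}
\item If $K\le\varepsilon^{-2}(\ln n)/\lambda$, then $Q=n^{\Theta(K)}$. Enumerating small combinations is optimal up to a constant in the exponent.
\item If $\varepsilon^{-2}\ln n\le K\le(\varepsilon^{-1}\ln n)^{O(1)}$, then $\ln Q=\varepsilon^{-2}\ln^2n$ up to a power of $\lambda$.
\item For all monotone submodular utilities, $\ln Q$ lies between $\Omega(\varepsilon^{-2}\lambda^{-1}\ln^2n)$ and $O(\varepsilon^{-2}\lambda^8\ln^3n)$.
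\end{itemize}

\subsection{Known Tools}

The \emph{multilinear extension} $\bar g(x)$ is the expectation of $g$ on a set that contains each $i$ independently with probability $x_i$. For a scalar $p$, write $\bar g(p)=\bar g(p\one)$. A function $\Psi$ of real vectors is submodular if $\Psi(x\vee y)+\Psi(x\wedge y)\le\Psi(x)+\Psi(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. In the following facts, $g$ is a submodular set function and $\Psi$ is bounded, measurable and submodular.
\begin{itemize}
\item \textbf{(F1)} Every marginal vector satisfies $b^\pi(S)\le g(S)-g(\emptyset)$, with equality on prefixes of $\pi$ \cite{edmonds}.
\item \textbf{(F2)} The function $\bar g$ is submodular and is concave along nonnegative directions \cite{calinescu}. Moreover, $\phi_i(g)=\int_0^1\partial_i\bar g(p\one)\,dp$ \cite{owen}.
\item \textbf{(F3)} If $X_1,\dots,X_m$ have the same law, with any dependence, then $\E\Psi(X_1,\dots,X_m)\ge\E\Psi(X_1,\dots,X_1)$ \cite{tchen}.
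\item \textbf{(F4)} If $z,y$ are centered Gaussian vectors with unit variances and $\E z_iz_j\le\E y_iy_j$ for all $i,j$, then $\E\Psi(z)\ge\E\Psi(y)$. This is the supermodular form of Slepian's inequality \cite{muller}.
\item \textbf{(F5)} If $g\ge0$, then $\max_S g(S)\le4\bar g(1/2)$ \cite{fmv}.
\end{itemize}

\section{Recoloring based Sampling Framework}\label{sec:framework}

In this section the ground set is $[B]$, with $B\ge3$. A random object has \emph{seed length} $s$ if it is a function of $s$ fair bits. An expectation over it is then an average of $2^s$ terms.

\fakeparagraph{Main Idea} We first build a coarse sampler, whose seed length grows like the fourth power of the inverse error. We use it only to obtain a coloring that is ``at least half as good as independent.'' We then recolor each color class with its own copy of this coloring, and repeat. In the analysis, each round halves the spread of the sampling rates across classes, while their average barely moves.

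\subsection{Sampling Signs and Colors}

\begin{lemma}\label{lem:sign}
For $0<\eta\le1/2$ there is a random $Y\in\{\pm1\}^B$ with fair marginals and seed length $O(\eta^{-4}\ln B\,\ln(\eta^{-1}\ln B))$ such that, for every submodular $g$ and every $\sigma\in\{\pm1\}^B$,
\begin{equation}\label{eq:sign}
\E\,g(\{i:Y_i=\sigma_i\})\ \ge\ (1-\eta)\,\bar g(1/2)+\eta\,\frac{g(\emptyset)+g([B])}{2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Put $\rho=\eta^2/16$ and $\zeta=\eta^2/128$. Choose unit vectors $v_1,\dots,v_B\in\mathbb R^d$ with $d=O(\rho^{-2}\ln B)$ and $|\langle v_i,v_j\rangle|\le\rho$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Divide the line into $q$ intervals of equal standard Gaussian measure, and fix a point in each. Let $\omega$ be a standard Gaussian vector in $\mathbb R^d$. Obtain $\omega'$ by replacing each coordinate with the point of its interval. For any $R>0$, a given coordinate falls in an interval longer than $\zeta/\sqrt d$ with probability at most $R^{-2}+(2R\sqrt d/\zeta+2)/q$. Hence some power of two $q=(d/\eta)^{O(1)}$ gives
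\[
\Pr[\|\omega-\omega'\|_2>\zeta]\le\eta/8.
\]
Let $Y_i$ be the sign of $\langle v_i,\omega'\rangle$, with $\operatorname{sign}0=1$, multiplied by one common independent fair sign. The seed length is $d\log_2q+1$.

\emph{Normalization.} Both sides of \eqref{eq:sign} average over sets with fair marginals. We may therefore subtract $g(\emptyset)+b^\pi(S)$ from $g$, for any fixed $\pi$. By (F1), this makes $g\ge0$ and $g(\emptyset)=g([B])=0$. Put $\mu=\bar g(1/2)$, so that $g\le4\mu$ by (F5). We now condition on the common sign and absorb it into $\sigma$.

\emph{Comparison.} Define
\[
\Psi(z)=\min\big\{g(A):\ \{i:z_i>\zeta\}\subseteq A\subseteq\{i:z_i\ge-\zeta\}\big\}.
\]
If $A,A'$ are feasible for $z,z'$, then $A\cup A'$ and $A\cap A'$ are feasible for $z\vee z'$ and $z\wedge z'$. Thus $\Psi$ is submodular. Let $z_i=\sigma_i\langle v_i,\omega\rangle$. When $\|\omega-\omega'\|_2\le\zeta$, the set $\{i:Y_i=\sigma_i\}$ is feasible for $z$. So the left side of \eqref{eq:sign} is at least $\E\Psi(z)-\eta\mu/2$. By (F4), $\E\Psi(z)\ge\E\Psi(y)$, where $y_i=\sqrt{1-\rho}\,w_i+\sqrt\rho\,w_0$ and the $w$'s are independent standard Gaussians.

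Let $b$ be the marginal vector of $g$ for the decreasing order of $y$. It does not depend on $w_0$. Its entries sum to $0$, and its positive entries sum to at most $4\mu$ by (F1). Hence $\|b\|_1\le8\mu$. Again by (F1),
\[
\Psi(y)\ge g(\{i:y_i>0\})-\sum_{i:|y_i|\le\zeta}|b_i|.
\]
Averaging over $w_0$ bounds the expected sum by $8\mu\zeta/\sqrt\rho=\eta\mu/4$.

Given $w_0$, the set $\{i:y_i>0\}$ has independent elements with probability $p=\Phi(w_0\sqrt{\rho/(1-\rho)})$, where $\Phi$ is the Gaussian distribution function. Concavity gives $\bar g(p)\ge(1-|2p-1|)\mu$. Since $\Phi'\le(2\pi)^{-1/2}$, we have $\E|2p-1|\le\sqrt\rho=\eta/4$. The three losses total at most $\eta\mu$, which proves \eqref{eq:sign}.
\end{proof}

Let $M=2^D$ with $D\ge1$, and identify the colors $[M]$ with $\{\pm1\}^D$. Take $D$ independent copies $Y^1,\dots,Y^D$ of $Y$ with $\eta=1/(2D)$. The \emph{basic coloring} is $\chi(i)=(Y_i^1,\dots,Y_i^D)$.

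\begin{lemma}\label{lem:color}
Let $\xi:[M]\to[0,1]$ have average $m$. For every submodular $g$,
\[
\E\,\bar g(\xi\circ\chi)\ \ge\ \frac12\,\bar g(m)+\frac1{2M}\sum_{c\in[M]}\bar g(\xi(c)).
\]
\end{lemma}

\begin{proof}
Put $L=M^{-1}\sum_c\bar g(\xi(c))$. Let $H_a$ be the left side after $Y^1,\dots,Y^a$ have been replaced by vectors of independent fair signs. By multilinearity, $H_D=\bar g(m)$. By concavity, $H_D\ge L$.

Fix all sign vectors except the $a$th. Coordinate $i$ of $\xi\circ\chi$ then has two possible values $x_i^-\le x_i^+$. Let $\sigma_i$ be the sign that selects $x_i^+$. Evaluating $\bar g$ at $x^+$ on $S$ and at $x^-$ off $S$ defines a submodular function of $S$. Lemma~\ref{lem:sign} gives
\[
H_{a-1}\ge(1-\eta)H_a+\eta\,\E\,\frac{\bar g(x^-)+\bar g(x^+)}2 .
\]
Choose between $x^-$ and $x^+$ by a fair coin. Each coordinate of the chosen vector has the law of $\xi(c)$ for a uniform $c$. By (F3), the last expectation is therefore at least $L$. It follows that $H_0-L\ge(1-\eta)^D(H_D-L)\ge(H_D-L)/2$.
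\end{proof}

\subsection{Reducing the Error by Recoloring}

\begin{algorithm}[htb]
\caption{Recoloring Sampler}\label{alg:recolor}
\KwIn{A ground set $[B]$ and a number of colors $M=2^D$.}
\KwOut{A random set $G\subseteq[B]$.}
$J\leftarrow2D$, and $c_J(i)\leftarrow1$ for all $i$\;
\For{$j\leftarrow J-1$ \textnormal{\textbf{down to}} $0$}{
Draw independent basic colorings $\chi_{j,1},\dots,\chi_{j,M}$\;
$c_j(i)\leftarrow\chi_{j,c_{j+1}(i)}(i)$ for all $i$\;
}
Draw independent fair bits $\xi_0(1),\dots,\xi_0(M)$\;
\KwRet $G=\{i:\xi_0(c_0(i))=1\}$
\end{algorithm}

\begin{theorem}\label{thm:recolor}
There is a constant $C_1$ such that the following holds for all sufficiently large $M=2^D$. Alg.~\ref{alg:recolor} has seed length $O(M\ln^6M\,\ln B\,\ln(\ln M\ln B))$. There is a random $\theta\in[1/4,3/4]$, symmetric about $1/2$ and with $\Var\theta\le1/M$, such that every nonnegative submodular $g$ satisfies
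\[
\E\,g(G)\ \ge\ (1-C_1/M^2)\,\E\,\bar g(\theta).
\]
\end{theorem}

\begin{proof}
The algorithm uses $JMD$ copies of $Y$ and $M$ further bits. This gives the seed length.

For the analysis, define $\xi_1,\dots,\xi_J:[M]\to[0,1]$ independently of all colorings. Let $m_j$ and $V_j$ be the average and the empirical variance of the entries of $\xi_j$. Given the past, the entries of $\xi_{j+1}$ are independent. Each equals $m_j$ with probability $1/2$, and is a uniformly chosen entry of $\xi_j$ otherwise. We claim that
\begin{equation}\label{eq:step}
\E\,\bar g(\xi_j\circ c_j)\ \ge\ \E\,\bar g(\xi_{j+1}\circ c_{j+1}).
\end{equation}
Condition on $\xi_j$ and $c_{j+1}$, and treat the color classes of $c_{j+1}$ one at a time. With all coordinates outside class $c$ fixed, $\bar g$ is the multilinear extension of a submodular function on that class. The coloring $\chi_{j,c}$ is independent of the fixed coordinates. By Lemma~\ref{lem:color}, replacing $\xi_j\circ\chi_{j,c}$ on this class by the constant $\xi_{j+1}(c)$ does not increase the expectation. This proves \eqref{eq:step}. Since $c_J$ is constant, iteration yields
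\[
\E\,g(G)\ge\E\,\bar g(\theta_0),\qquad\theta_0=\xi_J(1).
\]

It remains to control $\theta_0$. The process commutes with $\xi\mapsto1-\xi$, so $\theta_0$ is symmetric about $1/2$. Given the past, each entry of $\xi_{j+1}$ has mean $m_j$ and variance $V_j/2$. Thus $\E V_j\le2^{-j}/4$, the sequence $m_j$ is a martingale, and
\[
\Var m_J=\frac1{4M}+\sum_{j<J}\frac{\E V_j}{2M}\le\frac1{2M}.
\]
By exchangeability, $\E(\theta_0-m_J)^2=\E V_J\le1/(4M^2)$ and $\Var\theta_0=\Var m_J+\E V_J\le1/M$.

Reveal the entries one at a time. Then $m_J-1/2$ is a sum of $M(J+1)$ martingale differences, each with conditional range at most $1/M$. The Azuma--Hoeffding and Chebyshev inequalities give
\[
\Pr[|\theta_0-1/2|>1/4]\le2e^{-M/(32(J+1))}+16/M^2\le C_1/M^2 .
\]
Let $\theta$ be $\theta_0$ conditioned to lie in $[1/4,3/4]$. This conditioning preserves symmetry and does not increase the variance. The discarded event contributes a nonnegative amount because $g\ge0$.
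\end{proof}

\fakeparagraph{Takeaways} The coarse sampler is run only at error $\Theta(1/\ln M)$. The final variance $1/M$ comes from averaging over $M$ classes. Hence the seed length is nearly linear in $M$.

\section{Recolored Permutation Design}\label{sec:design}

\subsection{The Valuation Algorithm}

\fakeparagraph{Main Idea} Each client receives an arrival time with $r$ binary digits, and each digit is produced by an independent run of Alg.~\ref{alg:recolor}. When only the first $K$ arrivals matter, the clients can first be hashed into a smaller ground set.

\fakeparagraph{Parameters} Put $K'=16K/\varepsilon$ and $p_0=\min\{1,K'/n\}$. Choose integers $r$ and $B\ge r$, and a sufficiently large power of two $M$, such that $\delta=11r/M\le1/4$ and
\begin{equation}\label{eq:param}
(r+1)n2^{-r}+\frac{C_1r^2}{M^2}+\frac{K'^2r}{B}+\delta\Big(5+2\ln\frac1\delta\Big)\ \le\ \frac{\varepsilon^2}{32}.
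\end{equation}
We can take $r=O(\ln(n/\varepsilon))$, $M=O(r\varepsilon^{-2}\ln(2/\varepsilon))$ and $B=O(K^2r\varepsilon^{-4})$.

For maps $h_1,\dots,h_r:N\to[B]$, let $e_{ij}$ be the number of $t$ with $h_t(i)=h_t(j)$. Uniformly random maps give $\E\,2^{e_{ij}}=(1+1/B)^r\le1+2r/B$. We may therefore fix maps with
\begin{equation}\label{eq:hash}
\sum_{i<j}(2^{e_{ij}}-1)\le n^2r/B.
\end{equation}

\begin{algorithm}[htb]
\caption{Recolored Permutation Design}\label{alg:design}
\KwIn{A utility $U$ on $n$ clients, and parameters $K,\varepsilon$.}
\KwOut{Data values $\hat\phi_1,\dots,\hat\phi_n$.}
Fix $r,M,B,h_1,\dots,h_r$ as in \eqref{eq:param} and \eqref{eq:hash}\;
\For{\textnormal{every choice of seeds for $r$ runs $G_1,\dots,G_r$ of Alg.~\ref{alg:recolor}}}{
$\beta_{t,i}\leftarrow\mathbb I[h_t(i)\in G_t]$ for all $t,i$\;
Order the clients by increasing $\sum_t2^{-t}\beta_{t,i}$, breaking ties by index\;
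Evaluate $U$ on all prefixes of this ordering $\pi$, and record $b^\pi$\;
}
\KwRet the average $\hat\phi$ of the recorded vectors
\end{algorithm}

\subsection{Theoretical Analysis of the Algorithm}

Regard the seeds as random. Let $W$ be an independent uniform variable on $(0,1)$, and put
\[
X_i=\sum_{t=1}^r2^{-t}\beta_{t,i}+2^{-r}W.
\]
Adding $W$ does not change the ordering. For $x\in[0,1]^n$, let $R_x=\{i:X_i<x_i\}$, and write $R_p=R_{p\one}$.

\begin{lemma}\label{lem:arrival}
For every $U\in\mathcal U(n)$,
\begin{gather}
\E\,U(R_x)\le\bar U(x)\quad\text{for all }x\in[0,1]^n,\label{eq:up}\\
\int_0^{p_0}\big(\bar U(p)-\E\,U(R_p)\big)\frac{dp}{p}\le\frac{\varepsilon^2}{32}.\label{eq:down}
\end{gather}
\end{lemma}

\begin{proof}
The map $X\mapsto U(\{i:X_i<x_i\})$ is submodular. Given the colorings, each digit is one fair bit shared by a class of clients, independently across classes and digits. By (F3), giving the members of a class independent bits does not decrease the expectation. Do this for every class and digit, and likewise for $W$. The $X_i$ become independent and uniform, which proves \eqref{eq:up}. We prove \eqref{eq:down} in four steps.

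\emph{Step 1: replacing the sampler.} Let $p$ be a multiple of $2^{-r}$, so that $R_p$ depends only on the digits. Then $U(R_p)$ is a nonnegative submodular function of each $G_t$. Let $\theta_1,\dots,\theta_r$ be independent copies of $\theta$. Define $R'_p$ by replacing $G_t$ with a set that contains each element of $[B]$ independently with probability $\theta_t$. Applying Theorem~\ref{thm:recolor} for each $t$, and using $U\le1$, gives
\[
\E\,U(R_p)\ge\E\,U(R'_p)-C_1r/M^2 .
\]

\emph{Step 2: the distorted arrival law.} Define $R''_p$ by giving each client its own independent digits with biases $\theta_t$. Given these biases, clients lie in $R_p''$ independently with probability
\[
\psi(p)=\int_0^p\prod_{t=1}^r a_t(u)\,du,
\]
where $a_t(u)$ is $2\theta_t$ if the $t$th digit of $u$ is $1$, and $2(1-\theta_t)$ otherwise. Use this formula to define $\psi$ on all of $[0,1]$.

Put $v=\E(2\theta-1)^2\le4/M$. By symmetry, $\E a_t=1$, $\E a_t^2=1+v$, and $\E[1/a_t]=\E[1/(1-(2\theta-1)^2)]\le1+4v/3$. Also $(1+4v/3)^r\le1+\delta$. Independence and Jensen's inequality therefore give, for every $p\in(0,1]$,
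\begin{equation}\label{eq:moments}
\E\psi(p)=p,\qquad\E\psi(p)^2\le(1+\delta)p^2,\qquad\E[p/\psi(p)]\le1+\delta .
\end{equation}

\emph{Step 3: removing hash collisions.} Since $\Delta_{ij}U\ge-1$, the function $-U(S)-\binom{|S|}2$ is submodular. Apply (F3) to it as above, conditionally on the biases. For $p$ a multiple of $2^{-r}$, this gives
\[
\E\,U(R''_p)-\E\,U(R'_p)\le\sum_{i<j}\big(\Pr[i,j\in R'_p]-\Pr[i,j\in R''_p]\big).
\]
After averaging over the biases, the digit pairs of clients $i,j$ are independent across $t$ in both models. Their laws differ only when $h_t(i)=h_t(j)$. In that case the model $R'$ gives mass $1/2$ to each of $00$ and $11$, and the model $R''$ gives each of them mass $(1+v)/4$. Thus $\Pr[i,j\in R'_p]\le2^{e_{ij}}\Pr[i,j\in R''_p]$, and the last probability is $\E\psi(p)^2$. By \eqref{eq:hash} and \eqref{eq:moments}, the sum is at most $2n^2p^2r/B$.

For general $p\ge2^{-r}$, round $p$ down to a multiple of $2^{-r}$. This does not increase $U(R_p)$. It decreases $\E\bar U(\psi(p))$ by at most $n2^{-r}$, because $\bar U$ is $n$-Lipschitz on the diagonal. Hence
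\begin{equation}\label{eq:pointwise}
\bar U(p)-\E\,U(R_p)\le n2^{-r}+\frac{C_1r}{M^2}+\frac{2n^2p^2r}{B}+\big(\bar U(p)-\E\bar U(\psi(p))\big).
\end{equation}
For $p<2^{-r}$, the left side is at most $np$. Integrate against $dp/p$ up to $p_0$. The range $p<2^{-r}$ and the first three terms of \eqref{eq:pointwise} contribute at most the first three terms of \eqref{eq:param}.

\emph{Step 4: the cost of the distortion.} On the diagonal, $\bar U$ is concave and nondecreasing from $0$ to $1$. Hence $\bar U(p)=\int\min\{p/a,1\}\,d\nu(a)$ for a probability measure $\nu$ on $(0,1]$. It has density $-a\bar U''(a)$ and an atom of mass $\bar U'(1)$ at $1$. Fix $a$, put $u=p/a$, and let
\[
\Gamma(u)=\min\{u,1\}-\E\min\{\psi(p)/a,1\}.
\]
Then $a\Gamma(u)$ equals $\E(\psi(p)-a)_+$ if $p\le a$, and $\E(a-\psi(p))_+$ otherwise. In both cases it is nonnegative, at most $\E|\psi(p)-p|$, and at most $\E(\psi(p)-p)^2/|p-a|$. By \eqref{eq:moments},
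\[
\Gamma(u)/u\le\min\{\sqrt\delta,\ 2\delta/|u-1|\}\qquad(u\le2).
\]
The right side has integral at most $\delta(4+2\ln(1/\delta))$ over $[0,2]$.

For $u>2$, note that \eqref{eq:moments} gives $\E[(\psi(p)-p)^2/(p\psi(p))]\le\delta$. Markov's inequality yields $\Gamma(u)\le\Pr[\psi(p)<a]\le\delta u/(u-1)^2$. This range contributes at most $\delta$ to $\int\Gamma(u)\,du/u$. Averaging over $\nu$ gives the last term of \eqref{eq:param}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\ge16$, $1\le K\le n$ and $0<\varepsilon\le1$. Alg.~\ref{alg:design} uses a list of $2^s$ orderings that depends only on $n,K,\varepsilon$, where
\[
s=O\big(\varepsilon^{-2}\ln^2(n/\varepsilon)\,(\ln K+\lambda)\,\lambda^8\big).
\]
For every $U\in\mathcal U(n)$, its output satisfies $\|\hat\phi-\phi(U)\|_1\le\varepsilon+2(1-\ell_U(K))$.
\end{theorem}

\begin{proof}
The bound on $s$ is $r$ times the seed length in Theorem~\ref{thm:recolor}, with $M=O(r\varepsilon^{-2}\lambda)$, $\ln M=O(\lambda)$ and $\ln B=O(\ln K+\lambda)$.

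Fix $A\subseteq N$ and put $t=\varepsilon/4$. Let $x(p)$ equal $pe^{-t}$ on $A$ and $p$ elsewhere. The set $R_p$ is a prefix of $\pi$, so (F1) gives
\[
U(R_p)-U(R_{x(p)})\le\sum_{i\in A}b_i^\pi\,\mathbb I[pe^{-t}\le X_i<p].
\]
Each indicator has integral at most $t$ against $dp/p$, and $b^\pi\ge0$. Integrate and take expectations. Lemma~\ref{lem:arrival} and the concavity in (F2) yield
\[
t\,\hat\phi(A)+\frac{\varepsilon^2}{32}
\ \ge\ \int_0^{p_0}\big(\bar U(p)-\bar U(x(p))\big)\frac{dp}p
\ \ge\ (1-e^{-t})\int_0^{p_0}\sum_{i\in A}\partial_i\bar U(p\one)\,dp .
\]
Write $\phi=\phi(U)$. By (F2) and monotonicity, the last integral lies between $\phi(A)-(1-\bar U(p_0))$ and $1$. Since $1-e^{-t}\ge t-t^2/2$,
\[
\phi(A)-\hat\phi(A)\le1-\bar U(p_0)+\varepsilon/4 .
\]
If $p_0=1$, then $\bar U(p_0)=1$. Otherwise, Chebyshev's inequality shows that a binomial variable of mean $K'$ is below $K$ with probability at most $4/K'\le\varepsilon/4$. In either case $\bar U(p_0)\ge\ell_U(K)-\varepsilon/4$. Both $\phi$ and $\hat\phi$ sum to $1$, so their $\ell_1$ distance is $2\max_A(\phi(A)-\hat\phi(A))$. The claim follows.
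\end{proof}

\fakeparagraph{Fairness Analysis} The output is an average of marginal vectors over a fixed list. For any utility, it therefore distributes exactly $U(N)-U(\emptyset)$, gives zero to null players, and is linear in $U$. Symmetry holds up to the error in Theorem~\ref{thm:upper}.

\fakeparagraph{Time Complexity Analysis} The algorithm trains at most $n2^s$ models. The vectors $v_i$ and the maps $h_t$ can be found by the method of conditional expectations in time polynomial in $n/\varepsilon$.

\section{Lower Bound on the Number of Key Combinations}\label{sec:lower}

\fakeparagraph{Main Idea} A member of a small family has a short description, and a random combination does not. Description length is almost submodular. We use it as a switch that hides a perturbation on the evaluated combinations and exposes it on almost all others of the relevant sizes.

\subsection{An Almost Submodular Description Length}

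\begin{lemma}\label{lem:length}
Let $2\le k\le n$ and $\mathcal X=\{S\subseteq N:|S|\le k\}$. Let $\mathcal Q$ be a family of at most $m$ sets, where $m\ge1$. There is $L:\mathcal X\to[0,\infty)$ such that $\sum_Se^{-L(S)}\le1$ and $L\le\ln(8m)$ on $\mathcal Q\cap\mathcal X$. Wherever the differences are defined, it satisfies
\[
|\Delta_iL|\le\ln(4n),\qquad\Delta_{ij}L\le\ln(16k^2).
\]
\end{lemma}

\begin{proof}
Choose a strictly positive probability vector $w_0$ on $\mathcal X$ with $w_0\ge1/(2m)$ on $\mathcal Q\cap\mathcal X$. Consider the compact convex set $\mathcal W=\{w\ge w_0/4:\sum_Sw(S)\le1\}$. Put $w^+(S)=\sum_{i\notin S}w(S+i)$ for $|S|<k$, and $w^+(S)=0$ for $|S|=k$. Then $\sum_Sw^+(S)\le k$. Define
\[
(\mathcal Tw)(S)=\frac14\Bigg[w_0(S)+\frac{w^+(S)}k+\frac1n\sum_{i\in S}w(S-i)+\frac1k\sum_{\substack{i,j\in S\\i\ne j}}\frac{w(S-i)\,w(S-j)}{w^+(S-i-j)}\Bigg].
\]
Each of the first three terms in the bracket has total mass at most $1$. For the fourth, group the summands by $R=S-i-j$. Those with a given $R$ total at most $w^+(R)/k$, so this term also has mass at most $1$. Thus $\mathcal T$ is a continuous map from $\mathcal W$ to itself, and Brouwer's theorem gives a fixed point $w$. It satisfies
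\[
w(S+i)\ge\frac{w(S)}{4n},\qquad w(S)\ge\frac{w^+(S)}{4k}\ge\frac{w(S+i)}{4k},
\]
\[
w(S+i+j)\ge\frac{w(S+i)\,w(S+j)}{4k\,w^+(S)}\ge\frac{w(S+i)\,w(S+j)}{16k^2\,w(S)}.
\]
Take $L=-\ln w$.
\end{proof}

\subsection{Two Utilities that the Evaluations Cannot Separate}

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all integers $16\le k\le\sqrt n$. Put
\[
U_0(S)=1-(1-|S|/k)_+^2,\qquad\alpha=\min\Big\{1,\sqrt{\frac{\ln n}{k\ln k}}\Big\}.
\]
For every family $\mathcal Q$ of at most $n^{k/32}$ combinations, of any sizes, some $U_1\in\mathcal U(n,k)$ agrees with $U_0$ on $\mathcal Q$ and satisfies $\|\phi(U_1)-\phi(U_0)\|_1\ge c_0\alpha$.
\end{theorem}

\begin{proof}
Fix two smooth functions $f_1,f_2:\mathbb R\to[0,1]$. The first is nondecreasing, equals $0$ up to $1/16$, and equals $1$ from $1/8$ on. The second vanishes outside $(1/2,7/8)$ and equals $1$ on $[5/8,3/4]$. Choose $\sigma\in\{-1,0,1\}^n$ with sum zero and at most one zero entry, and put $Z(S)=\sigma(S)$. Take $L$ from Lemma~\ref{lem:length} with $m=n^{k/32}$, and define
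\[
y(S)=f_1\Big(\frac{L(S)}{k\ln n}\Big),\qquad
P(S)=\alpha^2f_2\Big(\frac{|S|}k\Big)\Big(1+\sin\frac{Z(S)}{\alpha k}\Big).
\]
Let $h=yP$ on $\mathcal X$ and $h=0$ elsewhere. On $\mathcal Q\cap\mathcal X$ we have $L\le\ln(8m)\le(k/16)\ln n$. Hence $h$ vanishes on $\mathcal Q$. Below, $C$ denotes absolute constants.

\emph{Step 1: the perturbed utility is admissible.} By Lemma~\ref{lem:length}, the argument of $f_1$ changes by at most $2/k$ when a client joins. Taylor's formula and $f_1'\ge0$ give
\[
|\Delta_iy|\le\frac Ck,\qquad\Delta_{ij}y\le C\Big(\frac{\ln k}{k\ln n}+\frac1{k^2}\Big)\le\frac{2C}{\alpha^2k^2}.
\]
Differentiating $P$ in $|S|$ and $Z$ gives $0\le P\le2\alpha^2$, $|\Delta_iP|\le C\alpha/k$ and $|\Delta_{ij}P|\le C/k^2$. The product rule reads
\[
\Delta_{ij}h(S)=P(S)\Delta_{ij}y(S)+y(S+i+j)\Delta_{ij}P(S)+\Delta_jy(S+i)\Delta_iP(S)+\Delta_iy(S+j)\Delta_jP(S).
\]
Suppose $|S|<7k/8$. All sets involved then lie in $\mathcal X$, and we obtain $|\Delta_ih(S)|\le C/k$ and $\Delta_{ij}h(S)\le C/k^2$. At such $S$ we also have $\Delta_iU_0\ge1/(8k)$ and $\Delta_{ij}U_0=-2/k^2$. If $|S|\ge7k/8$, both differences of $h$ vanish. Since $U_0$ is monotone submodular, so is $U_1=U_0+c'h$ for a small absolute constant $c'>0$. Moreover, $h$ vanishes on $\emptyset$ and on sets of size at least $k$. Thus $U_1\in\mathcal U(n,k)$.

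\emph{Step 2: the data values move.} Since $h(\emptyset)=h(N)=0$, grouping marginal contributions by size gives
\[
\phi_i(h)=\frac1n\sum_{j=1}^{n-1}\big(\E[h(S_j)\mid i\in S_j]-\E[h(S_j)\mid i\notin S_j]\big)
=\sum_{j=1}^{n-1}\frac{n\operatorname{Cov}(h(S_j),\mathbb I[i\in S_j])}{j(n-j)}.
\]
Write $Z_j=Z(S_j)$, which has mean zero. Then
\begin{equation}\label{eq:shift}
\langle\sigma,\phi(h)\rangle=\sum_{k/2<j<7k/8}\frac n{j(n-j)}\,\E[y(S_j)P(S_j)Z_j].
\end{equation}
First replace $y$ by $1$. For these $j$ and large $n$,
\[
\E Z_j^2=\frac{j(n-j)}{n(n-1)}\|\sigma\|_2^2\ge\frac{3j}4 .
\]
The expectation of a convex function of a sum sampled without replacement is at most its expectation with replacement \cite{hoeffding}. Hence $\E Z_j^4\le3j^2$. Also $\alpha^2k^2\ge2k$, because $k\le\sqrt n$. The inequality $x\sin x\ge x^2-x^4/6$ now yields
\[
\E\Big[Z_j\sin\frac{Z_j}{\alpha k}\Big]\ge\frac1{\alpha k}\Big(\frac{3j}4-\frac{j^2}{4k}\Big)\ge\frac j{2\alpha k}.
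\]
At least $k/16$ integers lie in $[5k/8,3k/4]$. With $y$ replaced by $1$, the sum in \eqref{eq:shift} is therefore at least $\frac\alpha{2k}\sum_jf_2(j/k)\ge\alpha/32$.

If $y(S)\ne1$, then $e^{-L(S)}>n^{-k/8}$, so there are at most $n^{k/8}$ such sets. For the sizes in \eqref{eq:shift}, $\binom nj\ge(n/j)^j\ge n^{k/4}$. Thus $\Pr[y(S_j)\ne1]\le n^{-k/8}\le n^{-2}$. There are at most $k$ terms, each coefficient is at most $4/k$, and $|P(S_j)Z_j|\le2\alpha^2k$. The replacement therefore changes the sum by at most $8\alpha^2kn^{-2}\le\alpha/64$. Since $\|\sigma\|_\infty=1$, the theorem holds with $c_0=c'/64$.
\end{proof}

\fakeparagraph{Takeaways} All observed utilities are those of identical clients with a concave learning curve. Even so, they do not certify that an equal split is approximately right. The obstruction concerns the family itself, so it also applies to a server that knows the utility and chooses which trainings to disclose.

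\subsection{Combining the Two Bounds}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Evaluating all combinations of fewer than $K$ clients determines any $U\in\mathcal U(n,K)$. Hence $Q\le n^K$. This proves the upper bound when $K\le\varepsilon^{-1}\ln n$. For larger $K$ we have $\lambda\le\ln K$, and Theorem~\ref{thm:upper} gives the second term of the minimum.

For the lower bound, put $k=\min\{K,\lfloor c_1\varepsilon^{-2}(\ln n)/\lambda\rfloor\}$, where $c_1=\min\{1,c_0^2/18\}$. For small $\varepsilon_0$ and large $n_0$, we have $16\le k\le\sqrt n$ and $\ln k\le2\lambda$. It follows that $c_0\alpha\ge\min\{c_0,3\varepsilon\}>2\varepsilon$.

Run the algorithm on $U_0\in\mathcal U(n,K)$, and let $\mathcal Q$ be the family that it evaluates. If $|\mathcal Q|\le n^{k/32}$, Theorem~\ref{thm:lower} supplies $U_1\in\mathcal U(n,k)\subseteq\mathcal U(n,K)$ on which the algorithm makes the same evaluations and returns the same vector. That vector cannot be within $\varepsilon$ of both Shapley values. Therefore $Q>n^{k/32}$.
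\end{proof}

\section{Related Work}\label{sec:related}

The results draw on two areas: Shapley value computation and deterministic sampling for submodular functions.

\subsection{Shapley Value Based Data Valuation}

\subsubsection{Randomized and Truncated Estimators} Permutation sampling \cite{castro,ghorbani} and later estimators \cite{jia,zhang,adalina} need polynomially many evaluations and succeed with high probability. For $U\in\mathcal U(n)$, marginal vectors lie in the simplex, so $n/\varepsilon^2$ random orderings already give expected $\ell_1$ error at most $\varepsilon$. These methods remain the practical choice when a probabilistic guarantee is enough. Mitchell et al.\ \cite{mitchell} generate well-spread orderings from kernels and from points on spheres. Watson et al.\ \cite{watson} use algorithmic stability to favor small combinations, and Wei et al.\ \cite{wei} prune the large ones. The question studied here is taken from the latter paper.

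\subsubsection{Deterministic Bounds} Liben-Nowell et al.\ \cite{liben} give a randomized approximation scheme for monotone supermodular games and show that no deterministic algorithm matches it. The map $U\mapsto1-U(N\setminus\cdot)$ preserves Shapley values and exchanges submodular and supermodular games. Our bounds for $K=n$ therefore apply to their class after normalization, and the lower bound holds even at constant $\ell_1$ error. Uribarri and Matakos \cite{uribarri} determine the leading-order cost of exact values when the interaction order is bounded. We place no bound on that order.

\subsection{Deterministic Sampling for Submodular Functions}

\subsubsection{Fixed Families} For coverage functions, a fixed list of orderings can be obtained from approximately min-wise independent permutations \cite{broder}. Adamczyk et al.\ \cite{auv} study fixed families that contain an approximate maximizer of every nonnegative submodular function. Lemma~\ref{lem:sign} is a statement of that kind. We use it as a building block and do not claim priority for it. Buchbinder and Feldman \cite{bf} derandomize submodular maximization using independently sampled blocks, whose expectation lies below the multilinear extension as in \eqref{eq:up}. Hashing coordinates into classes with independent seeds is a standard device in pseudorandomness \cite{meka}. The new ingredient in our upper bound is the recoloring inequality \eqref{eq:step}, which makes the error of a coarse sampler contract.

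\subsubsection{Hard Instances} Balcan and Harvey \cite{balcan} build matroids whose rank is small on prescribed sets, provided that these sets have limited overlap. Our lower bound must handle an arbitrary family. Lemma~\ref{lem:length} is modeled on the approximate submodularity of Kolmogorov complexity \cite{hammer}, and the last term of $\mathcal T$ is the conditionally independent copy used for information inequalities \cite{zy}.

\section{Conclusion}\label{sec:conclusion}

For monotone submodular utilities that saturate at $K$ clients, and in the parameter range of Theorem~\ref{thm:main}, the number of key combinations has exponent $\min\{K,\varepsilon^{-2}\ln n\}$ up to factors polylogarithmic in $K$. Small combinations attain this exponent for small $K$, and a fixed list of orderings attains it for large $K$.

The results have three limits. For constant $\varepsilon$ and $K=n$, we do not decide whether $\ln Q$ grows like $\ln^2n$, like $\ln^3n$, or in between. The accuracy of a trained model need not be exactly monotone or submodular. Finally, the hard utilities are abstract set functions, so a particular learning algorithm may admit fewer key combinations.

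\end{document}
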